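\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}{\operatorname{av}_N}
\allowdisplaybreaks

\title{\bf Linear-Quadratic Mean Field Games with a Major Player on Networks: Nash certainty equivalence versus asymptotic solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

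\begin{abstract}
For linear-quadratic games with a major player and identical minor players coupled through their average, Huang \cite{H21} proved that asymptotic solvability is equivalent to solvability of the Nash certainty equivalence (NCE) system. We determine how far this extends to heterogeneous minor players on networks. We assume that the parameters lie in a compact set and converge in $L^1$, that the weights are nonnegative and uniformly small with row sums at most one, and that the networks converge in cut norm to a bounded kernel. Then asymptotic solvability holds if and only if the NCE system is solvable and a linear equation, which does not involve the major player, has no conjugate time localized on a vanishing fraction of the players. The second condition holds for every game on a given sequence of networks if and only if the associated random walk leaves small sets faster than exponentially. This gives Huang's equivalence for any finite number of types. On regular graphs of degree $d_N\to\infty$ with nontrivial eigenvalues $O(\sqrt{d_N})$, the equivalence holds for all such games exactly when $d_N$ grows at least like a power of $N$.
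\end{abstract}

\section{Introduction}

In a mean field game with a major player, one influential agent faces many agents of negligible individual weight. Huang \cite{H10} introduced the linear-quadratic (LQ) model and treated it by the Nash certainty equivalence (NCE) approach. There one postulates linear dynamics for the mean field, solves the resulting control problems, and requires the optimal controls to reproduce those dynamics. A continuum of types was considered in \cite{NH12}. A second approach uses master equations \cite{LL18,CCP20}; recent well-posedness results for nonlinear models are given in \cite{DM25,M26,MZZ26}.

A third approach starts from the finite games. They are called asymptotically solvable if their coupled Riccati equations have solutions whose $l_1$-norms stay bounded as the population grows. For identical players this property was characterized by Huang and Zhou \cite{HZ20}, by Ma and Huang \cite{MH20} in the presence of a major player, and by Huang and Yang \cite{HY21} with controlled diffusion.

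Huang \cite{H21} compared the three approaches. For finitely many types, he showed that the NCE system is solvable exactly when the master equations have a quadratic solution. For a single type, he showed that both properties are equivalent to asymptotic solvability. Firoozi \cite{F22} later related the NCE solution to the probabilistic approach. The result on asymptotic solvability rests on permutation symmetry, which reduces the large Riccati system to a fixed number of blocks.

Without symmetry, several sufficient conditions for solvability are known. Graphon mean field games were formulated in \cite{CH21}, and their LQ version was studied through an operator Riccati equation in \cite{GCH20}. Lacker and Soret \cite{LS22} solved a particular LQ game on vertex-transitive graphs. Cirant and Redaelli \cite{CR24} obtained bounds independent of $N$ for closed-loop Riccati systems, on short horizons or under structural conditions such as semimonotonicity. Redaelli \cite{R26} obtained bounds uniform in time under strong monotonicity. For nonlinear semimonotone games, Cirant, Jackson and Redaelli \cite{CJR25} proved convergence of closed-loop equilibria on regular graphs of degree much larger than $\sqrt N$.

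This paper gives a necessary and sufficient condition. We allow all minor players to be different and to interact through a directed weighted network. The standing assumptions (A1)--(A2) require bounded parameters that converge in $L^1$, and substochastic networks with uniformly small weights that converge in cut norm to a bounded kernel. They involve no monotonicity and no restriction on the finite horizon. Under them we prove the following.
\begin{enumerate}
\item Asymptotic solvability holds if and only if the NCE system is solvable and there is no \emph{localized conjugate time} (Theorem \ref{th:main}). The latter condition concerns a linear equation for perturbations carried by $o(N)$ players.
\item On a given sequence of networks, the NCE system alone decides asymptotic solvability for every game if and only if an explicit \emph{trapping rate} $r$ is zero (Theorem \ref{th:rate}). This is the case for the model with finitely many types, for which \cite{H21} did not treat asymptotic solvability (Corollary \ref{cor:types}).
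\item For identical minor players, the additional condition is the solvability of a family of $n\times n$ Riccati equations (Theorem \ref{th:hom}). On regular graphs of degree $d_N\to\infty$ with nontrivial eigenvalues $O(\sqrt{d_N})$, we have $r=0$ if and only if $\liminf\log d_N/\log N>0$ (Theorem \ref{th:reg}).
\end{enumerate}
The equivalence with the master equations also carries over (Theorem \ref{th:me}). That part adapts the computation of \cite{H21} and keeps its restriction to quadratic solutions.

We use an idea from \cite{CR24,CJR25}: the matrix of feedback gains solves a closed equation up to a small error. The main new step is to split the closed-loop drift into a part controlled by the NCE solution and a localized part controlled by a linear equation. This turns the quadratic term of the Riccati equation into a term of linear growth.

Section \ref{sec:model} describes the model and its NCE system, and Section \ref{sec:me} treats the master equations. Section \ref{sec:het} contains the results for heterogeneous minor players. Section \ref{sec:hom} specializes them to identical players and to regular graphs. Section \ref{sec:con} concludes.

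\medskip
{\it Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|z|_M^2=z^TMz$, and $\|Z\|_{l_1}=\sum_{j,k}|z_{jk}|$. Players are labelled by $[0,1]$, the label $0$ being the major player. We equip $[0,1]$ with the measure $\nu=\delta_0+d\alpha$ and put $\cX=L^\infty(\nu;\R^n)$. The norms $\|\cdot\|_p$, the operator norms $\|\cdot\|_{p\to q}$, the pairing $\langle\cdot,\cdot\rangle$ and adjoints of operators refer to $\nu$. Functions on $(0,1]$ are extended by zero at $0$. Let $\cK$ be the Banach space of integral operators on $\cX$ with bounded measurable kernels, normed by $\|\cdot\|_{1\to\infty}$. For an operator $S$, the row $S_{\alpha\cdot}$ is the map $\xi\mapsto(S\xi)_\alpha$. For a block matrix, $S_{i\cdot}$ is the $i$th block row. Multiplication by $\mathbf 1_{\{0\}}$ is denoted by $I_0$, and $I_+=I-I_0$. Note that $I_0\in\cK$. Constants $c$ may change from line to line and do not depend on $N$.

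\section{The LQ Game with a Major Player on a Network}\label{sec:model}

There are a major player $0$ and minor players $1,\dots,N$, with states in $\R^n$ and controls in $\R^{n_1}$. The network is a matrix $W_N=(w_{ij})_{1\le i,j\le N}$. Put $X^{(N)}=\frac1N\sum_{j=1}^NX_j$ and $Z_i=\sum_{j=1}^Nw_{ij}X_j$. The dynamics are
\begin{align*}
dX_0&=(A_0X_0+B_0u_0+F_0X^{(N)})\,dt+D_0\,d\beta_0,\\
dX_i&=(A_iX_i+B_iu_i+F_iZ_i+G_iX_0)\,dt+D_i\,d\beta_i,\qquad 1\le i\le N,
\end{align*}
with independent Brownian motions $\beta_i$. For a horizon $T>0$ and a discount rate $\rho\ge0$, the costs are
\begin{align*}
J_0={}&\mathbb E\int_0^Te^{-\rho t}\big(|X_0-\Gamma_0X^{(N)}-\eta_0|_{Q_0}^2+|u_0|_{R_0}^2\big)dt\\
&+e^{-\rho T}\mathbb E|X_0(T)-\Gamma_{0f}X^{(N)}(T)-\eta_{f,0}|^2_{Q_{f,0}},\\
J_i={}&\mathbb E\int_0^Te^{-\rho t}\big(|X_i-\Gamma_{1,i}X_0-\Gamma_{2,i}Z_i-\eta_i|_{Q_i}^2+|u_i|_{R_i}^2\big)dt\\
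&+e^{-\rho T}\mathbb E|X_i(T)-\Gamma_{1f,i}X_0(T)-\Gamma_{2f,i}Z_i(T)-\eta_{f,i}|^2_{Q_{f,i}}.
\end{align*}
The parameters of the major player are independent of $N$, with $Q_0,Q_{f,0}\ge0$ and $R_0>0$. Those of player $i\ge1$ may depend on $N$, and we list them all in a vector $\theta_i^N$.

Give player $i$ the cell $(\frac{i-1}N,\frac iN]$, and let $\theta^N$ be the step function with value $\theta_i^N$ on that cell. We also regard $W_N$ as the integral operator on $(0,1]$ with step kernel $Nw_{ij}$. The following assumptions hold throughout.

\medskip
{\bf (A1)} All $\theta_i^N$ lie in a fixed compact set $\Theta$, on which $Q,Q_f\ge0$ and $R>0$. The weights satisfy $w_{ij}\ge0$, $\sum_jw_{ij}\le1$, and $\omega_N:=N^{-1}+\max_{i,j}w_{ij}\to0$.

\medskip
{\bf (A2)} There are a measurable map $\theta:(0,1]\to\Theta$ and an integral operator $W$ on $(0,1]$ with bounded measurable kernel $w$ such that
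\[
\varepsilon_N:=\omega_N+\|\theta^N-\theta\|_1+\|W_N-W\|_{\infty\to1}\to0 .
\]

The norm $\|\cdot\|_{\infty\to1}$ is equivalent to the cut norm. We do not assume that $Nw_{ij}$ is bounded, so the networks may be sparse. In \cite{H21}, $w_{ij}=1/N$ and $\Theta$ is finite.

\subsection{The limiting model}

The limiting state is a function $\xi$ on $[0,1]$. Here $\xi_0$ is the state of the major player and $\xi_\alpha$ is the mean state of the minor players with label $\alpha$. Their parameters $A_\alpha,B_\alpha,\dots$ are the components of $\theta(\alpha)$. Put $M_\alpha=B_\alpha R_\alpha^{-1}B_\alpha^T$ for $\alpha\in[0,1]$. We regard $A,M,Q,Q_f$ as multiplication operators on $\cX$, and $\eta,\eta_f$ as elements of $\cX$. Define $H,\Upsilon\in\cK$ by
\begin{align*}
(H\xi)_0&=F_0\int_0^1\xi_\alpha\,d\alpha,&(H\xi)_\alpha&=G_\alpha\xi_0+F_\alpha(W\xi)_\alpha,\\
(\Upsilon\xi)_0&=\Gamma_0\int_0^1\xi_\alpha\,d\alpha,&(\Upsilon\xi)_\alpha&=\Gamma_{1,\alpha}\xi_0+\Gamma_{2,\alpha}(W\xi)_\alpha,\qquad\alpha>0.
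\end{align*}
Define $\Upsilon_f$ in the same way from the terminal parameters, and put $C=I-\Upsilon$, $C_f=I-\Upsilon_f$.

In the NCE approach one postulates an affine drift for the mean field. The major player then solves an LQ control problem with state $\xi$. A minor player with label $\alpha$ and state $y$ solves one with state $(y,\xi)$. Their value functions have the form
\begin{equation}\label{eq:V}
\begin{split}
V_0&=\langle\xi,P\xi\rangle+2\langle s,\xi\rangle+q_0,\\
V_\alpha&=y^T\Pi_\alpha y+2y^T\Lambda_{\alpha\cdot}\xi+\langle\xi,\Sigma_\alpha\xi\rangle+2g_\alpha^Ty+2\langle h_\alpha,\xi\rangle+q_\alpha .
\end{split}
\end{equation}
Here $P,\Lambda\in\cK$, the coefficients $P,\Pi_\alpha,\Sigma_\alpha$ are symmetric, and we set $\Pi_0=0$, $\Lambda_{0\cdot}=0$, $g_0=0$. We call the coefficients \emph{admissible} if they, or their kernels, are bounded measurable functions of all their labels and are $C^1$ in $t$ for the essential supremum norm. Consistency requires the drift of $\xi$ under the optimal controls to be $\bA\xi+\overline m$, where
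\begin{equation}\label{eq:cons}
L=\Pi+\Lambda,\qquad K=I_0P+L,\qquad \bA=A+H-MK,\qquad \overline m=-M(I_0s+g).
\end{equation}

\subsection{The Nash certainty equivalence equation system}

The NCE system consists of \eqref{eq:cons}, the equations for the quadratic coefficients,
\begin{align}
\rho P-\dot P&=P\bA+\bA^TP+PI_0MP+C^TI_0QC,\label{eq:P}\\
\rho\Pi-\dot\Pi&=\Pi A+A^T\Pi-\Pi M\Pi+I_+Q,\label{eq:Pi}\\
\rho\Lambda-\dot\Lambda&=\Lambda\bA+(A-M\Pi)^T\Lambda+\Pi H-I_+Q\Upsilon,\label{eq:La}\\
\rho\Sigma_\alpha-\dot\Sigma_\alpha&=\Sigma_\alpha\bA+\bA^T\Sigma_\alpha+\Lambda_{\alpha\cdot}^TH_{\alpha\cdot}+H_{\alpha\cdot}^T\Lambda_{\alpha\cdot}-\Lambda_{\alpha\cdot}^TM_\alpha\Lambda_{\alpha\cdot}+\Upsilon_{\alpha\cdot}^TQ_\alpha\Upsilon_{\alpha\cdot},\label{eq:Si}
\end{align}
and the equations for the linear coefficients,
\begin{equation}\label{eq:s}
\begin{split}
\rho s-\dot s&=\bA^Ts-PMg-C^TI_0Q\eta,\\
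\rho g-\dot g&=(A-M\Pi)^Tg+\Lambda\overline m-I_+Q\eta,\\
\rho h_\alpha-\dot h_\alpha&=\bA^Th_\alpha+\Sigma_\alpha\overline m+(H_{\alpha\cdot}-M_\alpha\Lambda_{\alpha\cdot})^Tg_\alpha+\Upsilon_{\alpha\cdot}^TQ_\alpha\eta_\alpha .
\end{split}
\end{equation}
The terminal values are read off from
\begin{equation}\label{eq:term}
V_0(T)=|(C_f\xi)_0-\eta_{f,0}|^2_{Q_{f,0}},\qquad V_\alpha(T)=|y-(\Upsilon_f\xi)_\alpha-\eta_{f,\alpha}|^2_{Q_{f,\alpha}}.
\end{equation}
In particular, $P(T)=C_f^TI_0Q_fC_f$, $\Pi(T)=I_+Q_f$ and $\Lambda(T)=-I_+Q_f\Upsilon_f$.

\begin{definition}
A solution of the NCE system on $[t_1,T]$ is an admissible family $(P,\Pi,\Lambda,\Sigma,s,g,h)$ that satisfies \eqref{eq:cons}--\eqref{eq:s} there, with these terminal values. The system is solvable if it has a solution on $[0,T]$.
\end{definition}

For each label, \eqref{eq:Pi} is the Riccati equation of a standard control problem. By (A1), its solution exists and is bounded on $[0,T]$, uniformly in the label. Given \eqref{eq:Pi}, equation \eqref{eq:La} is equivalent to
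\begin{equation}\label{eq:L}
\rho L-\dot L=L\bA+A^TL+I_+QC,\qquad L(T)=I_+Q_fC_f .
\end{equation}

\begin{lemma}\label{lem:nce}
Let $0\le t_1<T$.

{\rm i)} The NCE system has at most one solution on $[t_1,T]$. It has one if and only if \eqref{eq:P} and \eqref{eq:La} have a solution $(P,\Lambda)$ in $\cK^2$ there.

{\rm ii)} A solution on $(t_1,T]$ for which $\|P\|_{\infty\to1}+\|L\|_{\infty\to\infty}$ is bounded extends to $[t_1,T]$.
\end{lemma}

\begin{proof}
i) Once $\Pi$ is known, $(P,\Lambda)$ solves a closed ordinary differential equation (ODE) in $\cK^2$ whose vector field is a continuous polynomial. It has a unique maximal solution, which satisfies $P=P^T$ and $I_0\Lambda=0$. The remaining equations are linear with bounded coefficients.

ii) Write $\bA=A-M\Pi+S$, where $S=H-M(I_0P+\Lambda)\in\cK$. Put $\chi=\|P\|_{1\to1}+\|\Lambda\|_{1\to\infty}$. Since $\|I_0\|_{1\to\infty}=1$, we have
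\[
\|\Lambda\|_{\infty\to\infty}+\|S\|_{\infty\to\infty}\le c,\qquad\|S\|_{1\to\infty}\le c(1+\chi).
\]
The nonlinear terms in \eqref{eq:P} and \eqref{eq:La} satisfy
\begin{align*}
\|PS\|_{1\to1}&\le\|P\|_{\infty\to1}\|S\|_{1\to\infty},&\|S^TP\|_{1\to1}&\le\|S\|_{\infty\to\infty}\|P\|_{1\to1},\\
\|PI_0MP\|_{1\to1}&\le c\|P\|_{\infty\to1}\|P\|_{1\to1},&\|\Lambda S\|_{1\to\infty}&\le\|\Lambda\|_{\infty\to\infty}\|S\|_{1\to\infty}.
\end{align*}
Each is at most $c(1+\chi)$, so $\chi$ is bounded by Gronwall's inequality. By symmetry, $\|P\|_{\infty\to\infty}=\|P\|_{1\to1}$. Hence $PS$, its adjoint $S^TP$, and $PI_0MP$ are bounded in $\cK$. A second application of Gronwall's inequality bounds $P$ in $\cK$. Thus $(P,\Lambda)$ is bounded in $\cK^2$ and extends to $t_1$.
\end{proof}

\begin{remark}\label{rem:types}
Suppose that $w\equiv1$ and that $\theta$ is constant on each of finitely many intervals, of lengths $\pi_l>0$. The coefficients that are constant in each label on these intervals form a finite-dimensional space, which contains the terminal values and is preserved by the equations. On it, \eqref{eq:cons}--\eqref{eq:s} is the NCE system of \cite{H21}, with all parameters allowed to depend on the type. The matrices $P_0$ and $P_l$ of that paper represent the quadratic parts of \eqref{eq:V} on step functions $\xi$.
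\end{remark}

\section{The Master Equations and Their Relation to the NCE System}\label{sec:me}

Let $\mu(d\alpha,dy)=\mu_\alpha(dy)\,d\alpha$ be a probability measure on $(0,1]\times\R^n$ with finite second moment. To $(x_0,\mu)$ we attach $\xi\in L^2(\nu;\R^n)$, given by $\xi_0=x_0$ and $\xi_\alpha=\int y\,\mu_\alpha(dy)$. For functions $V_0(t,x_0,\mu)$ and $V_\alpha(t,y,x_0,\mu)$, define
\begin{align*}
\hat u_0&=-\tfrac12R_0^{-1}B_0^T\partial_{x_0}V_0,&b_0&=A_0x_0+(H\xi)_0+B_0\hat u_0,\\
\hat u_\alpha(y)&=-\tfrac12R_\alpha^{-1}B_\alpha^T\partial_yV_\alpha,&b_\alpha(y)&=A_\alpha y+(H\xi)_\alpha+B_\alpha\hat u_\alpha(y).
\end{align*}
Writing $\partial_\mu V(\alpha',y')$ for the linear functional derivative, put
\begin{align*}
\cL V={}&b_0^T\partial_{x_0}V+\tfrac12\Tr(D_0D_0^T\partial_{x_0x_0}V)\\
&+\int\Big[b_{\alpha'}(y')^T\partial_{y'}\partial_\mu V+\tfrac12\Tr(D_{\alpha'}D_{\alpha'}^T\partial_{y'y'}\partial_\mu V)\Big]\mu(d\alpha',dy').
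\end{align*}
The master equations are
\begin{equation}\label{eq:me}
\begin{split}
\rho V_0-\partial_tV_0={}&\cL V_0+|(C\xi)_0-\eta_0|_{Q_0}^2+|\hat u_0|_{R_0}^2,\\
\rho V_\alpha-\partial_tV_\alpha={}&\cL V_\alpha+b_\alpha^T\partial_yV_\alpha+\tfrac12\Tr(D_\alpha D_\alpha^T\partial_{yy}V_\alpha)\\
&+|y-(\Upsilon\xi)_\alpha-\eta_\alpha|_{Q_\alpha}^2+|\hat u_\alpha|_{R_\alpha}^2\qquad\text{for a.e. }\alpha\in(0,1],
\end{split}
\end{equation}
with terminal conditions \eqref{eq:term}. A \emph{quadratic solution} is a solution on $[0,T]$ of the form \eqref{eq:V} with admissible coefficients.

\begin{theorem}\label{th:me}
Under {\rm(A1)--(A2)}, the master equations have a quadratic solution if and only if the NCE system is solvable. The quadratic solution is then unique, and its coefficients of degrees one and two are the solution of the NCE system.
\end{theorem}

\begin{proof}
The computation is given in Appendix A.
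\end{proof}

\section{Heterogeneous Minor Players}\label{sec:het}

\subsection{The asymptotic solvability problem}

We identify $x=(x_0,\dots,x_N)$ with a step function in $\cX$. These functions form a subspace $\cX_N$, on which
\[
\|x\|_\infty=\max_{0\le i\le N}|x_i|,\qquad\|x\|_1=|x_0|+\frac1N\sum_{i=1}^N|x_i| .
\]
Let $\av:\cX\to\cX_N$ average over each cell and keep the value at $0$. Let $A^N,M^N,Q^N,H^N,\Upsilon^N,C^N$, and their terminal versions, be the block matrices on $\cX_N$ obtained by replacing $(\theta,W)$ with $(\theta^N,W_N)$. For block matrices, the superscript $T$ is the ordinary transpose.

When every player observes the full state, the feedback Nash equilibrium is governed by the coupled Riccati equations \cite{BO99,MH20}
\begin{equation}\label{eq:ric}
\begin{split}
\rho\bP_i-\dot\bP_i&=\bP_i\bA^N+(\bA^N)^T\bP_i+(K^N_{i\cdot})^TM_iK^N_{i\cdot}+(C^N_{i\cdot})^TQ_iC^N_{i\cdot},\\
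\bP_i(T)&=(C^N_f)_{i\cdot}^TQ_{f,i}(C^N_f)_{i\cdot},\qquad0\le i\le N,
\end{split}
\end{equation}
where
\[
K^N_{i\cdot}=(\bP_i)_{i\cdot},\qquad\bA^N=A^N+H^N-M^NK^N .
\]
The matrices $\bP_i$ are symmetric of size $(N+1)n$. If they exist on $[0,T]$, the equilibrium control of player $i$ is $-R_i^{-1}B_i^T(K^NX)_i$ plus a deterministic term obtained from linear ODEs. We put $L^N=I_+K^N$.

\begin{definition}\label{def:as}
The games are asymptotically solvable on $[t_1,T]$ if there is $N_0$ such that \eqref{eq:ric} has a solution on $[t_1,T]$ for every $N\ge N_0$, and
\[
\sup_{N\ge N_0}\ \sup_{t_1\le t\le T}\ \max_{0\le i\le N}\|\bP_i(t)\|_{l_1}<\infty .
\]
For $t_1=0$ we simply call them asymptotically solvable.
\end{definition}

For identical minor players with $w_{ij}=1/N$, this is the definition of \cite{MH20,H21}.

To state the criterion, consider the linear system of $Nn\times Nn$ matrices
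\begin{equation}\label{eq:lin}
\begin{aligned}
\dot\Phi^N&=(A^N+F^NW_N)\Phi^N-M^N\Psi^N,&\Phi^N(T)&=I,\\
\dot\Psi^N&=(\rho I-A^N)^T\Psi^N-Q^N(I-\Gamma_2^NW_N)\Phi^N,\quad&\Psi^N(T)&=Q_f^N(I-\Gamma_{2f}^NW_N).
\end{aligned}
\end{equation}
Here the coefficient matrices are block diagonal over the minor players only, and $W_N$ stands for $W_N\otimes I$. The major player does not appear in \eqref{eq:lin}.

\begin{definition}
A time $t\in[0,T]$ is a localized conjugate time if, along some subsequence of $N$, there are $v^N\in(\R^n)^N$ with
\[
\|v^N\|_\infty=1,\qquad\|v^N\|_1\to0,\qquad\|\Phi^N(t)v^N\|_\infty\to0 .
\]
\end{definition}

\begin{theorem}\label{th:main}
Under {\rm(A1)--(A2)}, the games are asymptotically solvable if and only if the NCE system is solvable and $[0,T]$ contains no localized conjugate time. In that case, for all large $N$, all $t\in[0,T]$ and all $x,y\in\cX_N$ with $\|x\|_\infty,\|y\|_\infty\le1$,
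\begin{equation}\label{eq:conv}
|x^T\bP_0y-\langle x,Py\rangle|+\|(K^N-K)x\|_1+\|(\bA^N-\bA)x\|_1\le c\,\varepsilon_N .
\end{equation}
\end{theorem}

The proof occupies the next two subsections.

\subsection{Estimates for the finite games}

For a matrix with $n\times n$ blocks, put $\|S\|_{\rm row}=\max_k\sum_j|S_{kj}|$ and $\|S\|_{\rm sum}=\sum_{k,j}|S_{kj}|$. Up to constants depending only on $n$, these norms are equivalent to $\|S\|_{\infty\to\infty}$ on $\cX_N$ and to $\|S\|_{l_1}$, respectively. They satisfy
\begin{equation}\label{eq:alg}
\|SS'\|_{\rm sum}\le\|S\|_{\rm sum}\|S'\|_{\rm row},\qquad\|K^N\|_{\rm row}\le\max_i\|\bP_i\|_{\rm sum}.
\end{equation}

\begin{lemma}\label{lem:est}
For each $b>0$ there are $\tau_0,c>0$, independent of $N$ and of $t_1\in[0,T]$, with the following properties. Let \eqref{eq:ric} have a solution on $[t_1,T]$.

{\rm i)} If $\max_i\|\bP_i(t_1)\|_{\rm sum}\le b$, the solution extends to $[t_1-\tau_0,t_1]$, and $\max_i\|\bP_i\|_{\rm sum}\le b+1$ there.

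{\rm ii)} If $\|K^N\|_{\rm row}\le b$ on $[t_1,T]$, then $\max_i\|\bP_i\|_{\rm sum}\le c$ on $[t_1,T]$, and
\begin{equation}\label{eq:LN}
\rho L^N-\dot L^N=L^N\bA^N+(A^N)^TL^N+I_+Q^NC^N+\cE,\qquad L^N(T)=I_+Q_f^NC_f^N+\cE_f,
\end{equation}
where $\|\cE(t)\|_{\rm row}+\|\cE_f\|_{\rm row}\le c\,\omega_N$.
\end{lemma}

\begin{proof}
We omit the superscript $N$. By (A1), the row norms of $A,H,M,Q,C$ and $C_f$ are bounded. By \eqref{eq:alg}, the right side of the ODE in \eqref{eq:ric} has $\|\cdot\|_{\rm sum}$-norm at most
\[
c(1+\|K\|_{\rm row})\|\bP_i\|_{\rm sum}+c(1+\|K\|_{\rm row}^2).
\]
This gives i) and, by Gronwall's inequality, the first claim in ii).

We next show that a minor player has little influence on the other players. Put
\[
\chi(t)=\max\Big\{\sum_{l=0}^N|(\bP_k(t))_{lj}|:\ 1\le j\le N,\ 0\le k\le N,\ k\ne j\Big\}.
\]
For $j\ge1$ and $l\ne j$ we have $|H_{lj}|+|C_{lj}|+|(C_f)_{lj}|\le c\omega_N$ and $|K_{lj}|\le\chi$. Hence
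\begin{equation}\label{eq:off}
|\bA_{lj}|\le c(\omega_N+\chi).
\end{equation}
Fix $j\ge1$ and $k\ne j$, and sum the norms of the blocks in column $j$ of the equation for $\bP_k$. The term $\bP_k\bA$ contributes at most
\[
\|\bP_k\|_{\rm sum}\max_{l\ne j}|\bA_{lj}|+\chi|\bA_{jj}| .
\]
The term $\bA^T\bP_k$ contributes at most $\|\bA\|_{\rm row}\chi$. The last two terms contribute at most $c|K_{kj}|+c|C_{kj}|$. Also $\chi(T)\le c\omega_N$. Therefore $\chi(t)\le c\omega_N+c\int_t^T\chi$, and so $\chi\le c\omega_N$.

Finally, let $i\ge1$ and take block row $i$ of the equation for $\bP_i$. Since $\bA_{ii}=A_i+H_{ii}-M_iK_{ii}$, the term $K_{ii}^TM_iK_{i\cdot}$ cancels. What remains is \eqref{eq:LN}, with
\[
\cE_{i\cdot}=H_{ii}^TK_{i\cdot}+\sum_{k\ne i}\bA_{ki}^T(\bP_i)_{k\cdot}-\Upsilon_{ii}^TQ_iC_{i\cdot},\qquad
(\cE_f)_{i\cdot}=-(\Upsilon_f)_{ii}^TQ_{f,i}(C_f)_{i\cdot},
\]
and with zero rows for $i=0$. The blocks $H_{ii},\Upsilon_{ii},(\Upsilon_f)_{ii}$ are $O(\omega_N)$. By \eqref{eq:off}, the sum has row norm at most $c\omega_N\|\bP_i\|_{\rm sum}$.
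\end{proof}

\begin{remark}
The $l_1$-bound in Definition \ref{def:as} has a direct meaning. It holds if and only if the quadratic parts $x^T\bP_i(t)x$ of the equilibrium values are uniformly bounded for $\|x\|_\infty\le1$. Indeed, such a bound controls $K^N$ by polarization, and Lemma \ref{lem:est} ii) then applies. The converse is immediate.
\end{remark}

\begin{lemma}\label{lem:conv}
If the games are asymptotically solvable on $[t_1,T]$, then the NCE system has a solution on $[t_1,T]$, and \eqref{eq:conv} holds on this interval.
\end{lemma}

\begin{proof}
Let $b$ bound $\|K^N\|_{\rm row}$ and $\|\bP_0\|_{\rm sum}$ on $[t_1,T]$ for large $N$. Take any $t_2\ge t_1$ such that the NCE solution exists on $[t_2,T]$. The constants $c$ in this proof may depend on $b$ and $t_2$. With suprema over the unit ball of $(\cX_N,\|\cdot\|_\infty)$, put
\[
\zeta(t)=\sup_{x,y}|x^T\bP_0y-\langle x,Py\rangle|+\sup_x\|(L^N-L)x\|_1 .
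\]
By (A1)--(A2), the differences $A^N-A$, $M^N-M$, $Q^N-Q$, $H^N-H$, $C^N-C$, and their terminal versions, have norm at most $c\varepsilon_N$ from $(\cX_N,\|\cdot\|_\infty)$ to $L^1$. For example, $F^NW_N-FW=(F^N-F)W_N+F(W_N-W)$. Moreover, the rows $0$ of $C^N$ and $C$ agree on $\cX_N$, as do those of $C_f^N$ and $C_f$. Thus $\zeta(T)\le c\varepsilon_N$.

Testing $\bP_0$ and $P$ against vectors supported at $0$ gives $\|(K^N-K)x\|_1\le\zeta\|x\|_\infty$. It follows that
\[
\|(\bA^N-\bA)x\|_1\le c(\varepsilon_N+\zeta)\|x\|_\infty .
\]
Now subtract \eqref{eq:L} from \eqref{eq:LN}. Subtract also \eqref{eq:P} from the equation for $\bP_0$, both read as bilinear forms on $\cX_N$. The terms containing the drift are
\begin{align*}
(L^N\bA^N-L\bA)x&=(L^N-L)\bA^Nx+L(\bA^N-\bA)x,\\
x^T\bP_0\bA^Ny-\langle x,P\bA y\rangle&=\big[x^T\bP_0\bA^Ny-\langle x,P\bA^Ny\rangle\big]+\langle x,P(\bA^N-\bA)y\rangle,
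\end{align*}
and the second expression with $x$ and $y$ exchanged. They are bounded by $c(\varepsilon_N+\zeta)$, the first one in $L^1$, because $\bA^N$ is bounded for $\|\cdot\|_\infty$ while $L$ and $P$ are bounded on $L^1$. The other terms satisfy the same bound by the preceding estimates and Lemma \ref{lem:est}. Gronwall's inequality yields $\zeta\le c\varepsilon_N$, which proves \eqref{eq:conv} on $[t_2,T]$.

Let $\xi,\xi'\in\cX$ have norm at most one. Then $\av\xi\to\xi$ in $L^1$, so $L^N\av\xi\to L\xi$ in $L^1$, and hence $\|L\xi\|_\infty\le b$. In the same way, $|\langle\xi,P\xi'\rangle|\le b$. These two bounds do not depend on $t_2$. By Lemma \ref{lem:nce}, the maximal NCE solution reaches $t_1$, and we may take $t_2=t_1$.
\end{proof}

\subsection{Localized perturbations and the proof of Theorem \ref{th:main}}

Call a sequence $f=(f^N)$, with $f^N\in\R^N$, \emph{localized} if $\sup_N\|f^N\|_\infty<\infty$ and $\|f^N\|_1\to0$. Let $\cZ$ be the space of localized sequences modulo those with $\|f^N\|_\infty\to0$. It is the quotient of a Banach lattice by a closed ideal, and so it is a Banach lattice, with norm
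\[
\|f\|=\limsup_N\|f^N\|_\infty .
\]
The corresponding space of sequences in $(\R^n)^N$ is $\cZ^n$. A sequence given only along a subsequence of $N$ is completed by zeros.

By (A2), $\|W_Nf^N\|_1\le\varepsilon_N\|f^N\|_\infty+\|w\|_\infty\|f^N\|_1$. Hence $(W_N)$ induces a positive operator $\cW$ on $\cZ$, of norm at most one. Bounded sequences of block diagonal matrices act on $\cZ^n$ as well. The exponential series for \eqref{eq:lin} converges uniformly in $N$. Therefore $(\Phi^N(t))$ and $(\Psi^N(t))$ induce bounded operators $\Phi(t)$ and $\Psi(t)$ on $\cZ^n$, and these solve \eqref{eq:lin} with $\cW$ in place of $W_N$.

\begin{lemma}\label{lem:inv}
There is no localized conjugate time in $[0,T]$ if and only if $\Phi(t)$ is invertible on $\cZ^n$ for every $t\in[0,T]$.
\end{lemma}

\begin{proof}
At a localized conjugate time, $\Phi(t)$ has a nontrivial kernel. Conversely, suppose that invertibility fails somewhere, and let $t$ be the largest such time. Then $t<T$, and $\|\Phi(t')^{-1}\|\to\infty$ as $t'\downarrow t$. Hence there are unit vectors $v_k\in\cZ^n$ with $\|\Phi(t)v_k\|<1/k$. Choose $N_1<N_2<\cdots$ such that
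\[
\|v_k^{N_k}\|_\infty\ge\tfrac12,\qquad\|v_k^{N_k}\|_1\le\tfrac1k,\qquad\|\Phi^{N_k}(t)v_k^{N_k}\|_\infty\le\tfrac1k .
\]
After normalization, these vectors show that $t$ is a localized conjugate time.
\end{proof}

\begin{lemma}\label{lem:loc}
Suppose that the games are asymptotically solvable on $[t_1,T]$, and let $v\in\cZ^n$. Then
\[
\sup_{t_1\le t\le T}\|L^N(t)\Phi^N(t)v^N-\Psi^N(t)v^N\|_\infty\to0 .
\]
\end{lemma}

\begin{proof}
Put $x=\Phi^Nv^N$ and $p=\Psi^Nv^N$, both extended by zero at the index $0$, and let $e=L^Nx-p$. By \eqref{eq:lin},
\[
\dot x=A^Nx+I_+H^Nx-M^Np,\qquad\dot p=(\rho I-A^N)^Tp-I_+Q^NC^Nx .
\]
Thus $\dot x-\bA^Nx=M^Ne+I_0(M^NK^N-H^N)x$. Together with \eqref{eq:LN}, this gives
\[
\dot e=\big[(\rho I-A^N)^T+L^NM^N\big]e+L^NI_0(M^NK^N-H^N)x-\cE x,\qquad e(T)=\cE_fv^N .
\]
The vectors $x(t)$ are uniformly bounded, and $\|x(t)\|_1\to0$ for each $t$. By Lemma \ref{lem:conv},
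\[
|(K^Nx)_0|+|(H^Nx)_0|\le c\|x\|_1+c\varepsilon_N\|x\|_\infty .
\]
Hence the forcing term is bounded and tends to zero in $\|\cdot\|_\infty$ for each $t$. Also $\|e(T)\|_\infty\to0$. The claim follows from Gronwall's inequality and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
{\it Necessity.} Lemma \ref{lem:conv} gives solvability of the NCE system and the estimate \eqref{eq:conv}. Suppose that $\Phi(t)v=0$ in $\cZ^n$. Since $L^N(t)$ is bounded, Lemma \ref{lem:loc} gives $\Psi(t)v=0$. By uniqueness for the linear system \eqref{eq:lin} in $\cZ^n\times\cZ^n$, we obtain $v=\Phi(T)v=0$. So $t$ is not a localized conjugate time.

{\it Sufficiency.} The NCE solution is bounded on $[0,T]$. By Lemma \ref{lem:inv} and continuity, so is $\Psi(t)\Phi(t)^{-1}$. Suppose that the games are asymptotically solvable on $[t_1,T]$, as they are for $t_1=T$. We show that this interval can be enlarged by a fixed amount. From now on the constants $c$ are independent of $t_1$, although the speed of convergence as $N\to\infty$ need not be.

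The function
\[
k(t)=\limsup_N\|L^N(t)\|_{\infty\to\infty}
\]
is bounded and measurable on $[t_1,T]$. By Lemma \ref{lem:conv},
\begin{equation}\label{eq:K0}
\limsup_N\|I_0K^N(t)\|_{\infty\to\infty}\le\|I_0P(t)\|_{\infty\to\infty}\le c .
\end{equation}
Consequently $\limsup_N\|\bA^N(t)\|_{\infty\to\infty}\le c(1+k(t))$. For $z\in\cZ^n$, Lemma \ref{lem:loc} with $v=\Phi(t)^{-1}z$ gives
\begin{equation}\label{eq:thin}
\limsup_N\|L^N(t)z^N\|_\infty=\|\Psi(t)\Phi(t)^{-1}z\|\le c\|z\| .
\end{equation}

Fix $t\in[t_1,T]$. Choose $x^N\in\cX_N$ with $\|x^N\|_\infty=1$ at which $L^N\bA^N$ attains its norm $\|\cdot\|_{\infty\to\infty}$, and decompose
\[
\bA^Nx^N=y^N+z^N,\qquad y^N=\av(\bA x^N),\qquad z^N=\av\big((\bA^N-\bA)x^N\big).
\]
Then $\|y^N\|_\infty\le c$, and hence $\limsup_N\|z^N\|_\infty\le c(1+k(t))$. By Lemma \ref{lem:conv}, $\|z^N\|_1\to0$. Thus $z_0^N\to0$, and the remaining components form a localized sequence. Using the definition of $k$ for $y^N$ and \eqref{eq:thin} for $z^N$, we obtain the linear bound
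\[
\limsup_N\|L^N(t)\bA^N(t)\|_{\infty\to\infty}\le c(1+k(t)).
\]
Integrate \eqref{eq:LN} and take the upper limit in $N$. The integrands are uniformly bounded on $[t_1,T]$, so Fatou's lemma gives $k(t)\le c+c\int_t^Tk$. Hence $k\le c$ on $[t_1,T]$.

By \eqref{eq:ric}, the functions $K^N$ have a common Lipschitz constant on $[t_1,T]$. The bounds $k\le c$ and \eqref{eq:K0} therefore imply that $\|K^N\|_{\rm row}\le b$ on $[t_1,T]$ for all large $N$, with $b$ independent of $t_1$. By Lemma \ref{lem:est} ii), $\max_i\|\bP_i(t_1)\|_{\rm sum}$ then has a bound independent of $t_1$. By Lemma \ref{lem:est} i), the games are asymptotically solvable on $[\max(t_1-\tau_0,0),T]$, with $\tau_0>0$ independent of $t_1$. Finitely many such steps reach $0$.
\end{proof}

\subsection{Networks on which the NCE system is decisive}

Regard $W_N$ as the transition matrix of a random walk, which may be killed. For a set $U$ of minor players, write $W_N^m(i,U)=\sum_{j\in U}(W_N^m)_{ij}$. Define
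\[
a_m=\lim_{\delta\downarrow0}\ \limsup_N\ \max_i\ \max_{|U|\le\delta N}W_N^m(i,U),\qquad r=\inf_{m\ge1}a_m^{1/m}\in[0,1].
\]
We call $r$ the \emph{trapping rate} of the networks. It does not depend on the parameters of the game.

\begin{lemma}\label{lem:rad}
The spectral radius of $\cW$ on $\cZ$ equals $r$.
\end{lemma}

\begin{proof}
By Gelfand's formula it suffices to show that $\|\cW^m\|=a_m$. Let $f$ be localized with $\|f^N\|_\infty\le1$, and let $\epsilon>0$. The set $\{j:|f_j^N|>\epsilon\}$ has $o(N)$ elements, so $\|\cW^mf\|\le a_m+\epsilon$. Conversely, choose $N_1<N_2<\cdots$ and sets $U_k$ with $|U_k|\le N_k/k$ and $\max_iW_{N_k}^m(i,U_k)\ge a_m-1/k$. Their indicators form an element $f\in\cZ$ with $\|f\|\le1$ and $\|\cW^mf\|\ge a_m$.
\end{proof}

In particular, $r=\lim_ma_m^{1/m}$. Thus $r=0$ means that $a_m$ decays faster than any exponential.

\begin{theorem}\label{th:rate}
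Let the networks $W_N$ satisfy the conditions imposed on them in {\rm(A1)--(A2)}.

{\rm i)} There is $r_*>0$, depending only on $\Theta,T,\rho$, with the following property. If $r<r_*$, then for every game satisfying {\rm(A1)--(A2)} the following are equivalent: asymptotic solvability, solvability of the NCE system, and existence of a quadratic solution of the master equations.

{\rm ii)} If $r>0$, then for every $T>0$ there is a game on these networks, with $\rho=0$ and satisfying {\rm(A1)--(A2)}, whose NCE system is solvable and which is not asymptotically solvable. If $w\equiv1$, one can take $n=1$ and identical minor players.

Hence the three properties are equivalent for all games on $(W_N)$ satisfying {\rm(A1)--(A2)} if and only if $r=0$.
\end{theorem}

\begin{proof}
i) We use a lattice version of the classical renorming of Rota and Strang \cite{RS60}. For $v\in\cZ^n$, let $|v|\in\cZ$ have entries $|v_i^N|$. For $r<\epsilon\le1$, put
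\[
\|v\|_{(\epsilon)}=\sup_{k\ge0}\epsilon^{-k}\big\|\cW^k|v|\big\| .
\]
By Lemma \ref{lem:rad} and the positivity of $\cW$, this is an equivalent norm on $\cZ^n$, and it is monotone in $|v|$. In this norm, $\cW$ has norm at most $\epsilon$. A block diagonal operator has norm at most the supremum of the norms of its blocks.

Let $\Phi^\circ$ be obtained from \eqref{eq:lin} by replacing $\cW$ with $0$. It is block diagonal. Its $i$th block solves $\dot\Phi_i^\circ=(A_i-M_i\Pi_i)\Phi_i^\circ$ with $\Phi_i^\circ(T)=I$, where $\Pi_i$ solves \eqref{eq:Pi} for the parameter $\theta_i^N$. So these blocks have uniformly bounded inverses. Applying Gronwall's inequality to the difference of the two linear systems, we obtain
\[
\|\Phi^\circ(t)^{-1}\|_{(\epsilon)}\le c_1,\qquad\|\Phi(t)-\Phi^\circ(t)\|_{(\epsilon)}\le c_1\epsilon,\qquad0\le t\le T,
\]
where $c_1\ge1$ depends only on $\Theta,T,\rho$. Put $r_*=c_1^{-2}$. If $r<r_*$, choose $\epsilon\in(r,r_*)$. Then every $\Phi(t)$ is invertible, and the claim follows from Lemma \ref{lem:inv} and Theorems \ref{th:me} and \ref{th:main}.

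ii) We construct a game in which the state of the major player stabilizes the macroscopic modes of the population. It cannot do the same for localized modes, which do not affect $X^{(N)}$ in the limit.

{\it Step 1: The game.} Put $\gamma=(1+1/T)/r$ and $\kappa=\gamma\|W\|_{2\to2}$. Let $\varphi=(\varphi_1,\dots,\varphi_n)^T$, where $\varphi_1=1$ and $\varphi_k(\alpha)=\sqrt2\cos((k-1)\pi\alpha)$ for $k\ge2$. The orthogonal projection of $L^2(0,1)$ onto the span of these functions is $\Xi f=\varphi^T\int_0^1\varphi f$. Since $W$ is compact on $L^2(0,1)$, we can fix $n$ such that
\[
\gamma\|W-\Xi W\Xi\|_{2\to2}\le1 .
\]
If $w\equiv1$, we take $n=1$. Let $e_1$ be the first basis vector of $\R^n$. Take scalar controls and set
\[
R_0=R_\alpha=1,\quad F_0=I,\quad B_\alpha=\varphi(\alpha),\quad Q_{f,\alpha}=e_1e_1^T,\quad\Gamma_{2f,\alpha}=\gamma I,\quad\Gamma_{1f,\alpha}=-\kappa^2e_1\varphi(\alpha)^T
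\]
for $\alpha>0$. All other parameters are zero, and $\theta_i^N=\theta(i/N)$. Then (A1)--(A2) hold.

{\it Step 2: The NCE system is solvable.} Write $\tau=T-t$. We have $P=0$ and $\Pi_\alpha=e_1e_1^T/(1+\tau)$. On $L^2(0,1)$, define
\[
\Delta(\tau)=(1+\tau)I-\gamma\tau W+\tfrac12\kappa^2\tau^2\,\Xi .
\]
For $\tau\ge0$,
\[
\langle f,\Delta(\tau)f\rangle\ge\|f\|_2^2+\big(\tfrac12\kappa^2\tau^2-\kappa\tau\big)\|\Xi f\|_2^2\ge\tfrac12\|f\|_2^2,
\]
so $\Delta(\tau)$ is invertible. Write $\Delta=(1+\tau)(I+S)$, where $S$ has a bounded kernel. The identity $(I+S)^{-1}=I-S+S(I+S)^{-1}S$ shows that $\Delta^{-1}-(1+\tau)^{-1}I$ has a bounded kernel, which depends smoothly on $\tau$.

For $\xi\in\cX$, define scalar functions on $(0,1]$ by
\[
\Omega(\tau)\xi=(I-\gamma W)(e_1^T\xi)+\kappa^2\varphi^T\Big(\xi_0+\tau\int_0^1\xi_\alpha\,d\alpha\Big),\qquad\ell(\tau)\xi=\Delta(\tau)^{-1}\Omega(\tau)\xi .
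\]
Put $L=e_1\ell$. Then $L-\Pi\in\cK$, and $L=I_+Q_fC_f$ at $t=T$. The drift in \eqref{eq:cons} is given by $(\bA\xi)_0=\int_0^1\xi_\alpha\,d\alpha$ and $(\bA\xi)_\alpha=-\varphi(\alpha)(\ell\xi)_\alpha$. With primes denoting derivatives in $\tau$,
\[
\Omega\bA\xi=\kappa^2\varphi^T\int_0^1\xi_\alpha\,d\alpha-(I-\gamma W+\kappa^2\tau\,\Xi)\ell\xi=\Omega'\xi-\Delta'\ell\xi .
\]
Hence $\ell'=\Delta^{-1}(\Omega'-\Delta'\ell)=\ell\bA$, which is \eqref{eq:L}. By Lemma \ref{lem:nce}, the NCE system is solvable.

{\it Step 3: Asymptotic solvability fails.} System \eqref{eq:lin} gives $\Phi^N(0)=I+TM^NQ_f^N(I-\gamma W_N)$. For $f\in\cZ$, let $\varphi f\in\cZ^n$ have entries $\varphi(i/N)f_i^N$. Since $\varphi_1=1$, we have $\|\varphi f\|\ge\|f\|$. Since $1+T=T\gamma r$,
\[
\Phi(0)(\varphi f)=\varphi\big((1+T)f-T\gamma\cW f\big)=T\gamma\,\varphi\,(rf-\cW f).
\]
The spectral radius of a positive operator on a Banach lattice belongs to its spectrum \cite[Proposition V.4.1]{S74}. Thus $r$ is a boundary point of the spectrum of $\cW$, and so an approximate eigenvalue. Taking real or imaginary parts, we find unit vectors $f\in\cZ$ with $\|rf-\cW f\|$ arbitrarily small. Hence $\Phi(0)$ is not invertible. Lemma \ref{lem:inv} and Theorem \ref{th:main} complete the proof.
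\end{proof}

\begin{corollary}\label{cor:types}
Assume {\rm(A1)--(A2)} and $w_{ij}\le c/N$. Then the three properties in Theorem \ref{th:rate} {\rm i)} are equivalent.

In particular, consider the model of {\rm\cite{H21}}, with finitely many types whose proportions $\pi^{(N)}$ converge to a vector $\pi$ with positive entries. Its NCE system is solvable if and only if the games are asymptotically solvable. In that case, with the players ordered by type, the right side of \eqref{eq:conv} is $O(N^{-1}+|\pi^{(N)}-\pi|)$.
\end{corollary}

\begin{proof}
We have $W_N(i,U)\le c|U|/N$, so $a_1=0$ and $r=0$. For finitely many types, ordering the players by type gives $\|\theta^N-\theta\|_1\le c|\pi^{(N)}-\pi|$ and $W_N=W$. Remark \ref{rem:types} identifies the two NCE systems.
\end{proof}

\section{Homogeneous Minor Players}\label{sec:hom}

\subsection{A spectral criterion}

Suppose that all minor players have the same parameters $A,M,F,Q,\dots$, independent of $N$. Let $\sigma$ be the spectrum of $\cW$ on the complexification of $\cZ$. It is a compact subset of the closed unit disc and depends only on the networks. For $\lambda\in\mathbb C$, consider the $n\times n$ Riccati equation
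\begin{equation}\label{eq:Y}
\rho Y-\dot Y=Y(A+\lambda F)+A^TY-YMY+Q(I-\lambda\Gamma_2),\qquad Y(T)=Q_f(I-\lambda\Gamma_{2f}).
\end{equation}

\begin{theorem}\label{th:hom}
Assume {\rm(A1)--(A2)} and let the minor players be identical. The games are asymptotically solvable if and only if the NCE system is solvable and \eqref{eq:Y} has a solution on $[0,T]$ for every $\lambda\in\sigma$.
\end{theorem}

\begin{proof}
Let the $n\times n$ matrices $\Phi_\lambda,\Psi_\lambda$ solve \eqref{eq:lin} with $\lambda$ in place of $W_N$. Their entries are entire functions of $\lambda$, and $\Phi(t)$ is obtained by substituting $\cW$ for $\lambda$ in $\Phi_\lambda(t)$. The entries of $\Phi(t)$ lie in the bicommutant of $\cW$, and so do those of its inverse when it exists. The bicommutant is a commutative algebra. Hence $\Phi(t)$ is invertible exactly when its determinant is an invertible operator. By the spectral mapping theorem, this means that $\det\Phi_\lambda(t)\ne0$ for all $\lambda\in\sigma$.

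The rest is Radon's classical lemma. If $\Phi_\lambda$ is invertible on $[0,T]$, then $\Psi_\lambda\Phi_\lambda^{-1}$ solves \eqref{eq:Y}. Conversely, if $Y$ solves \eqref{eq:Y} on $[0,T]$, then $\Psi_\lambda=Y\Phi_\lambda$ and $\dot\Phi_\lambda=(A+\lambda F-MY)\Phi_\lambda$, so $\Phi_\lambda$ is invertible. Now apply Lemma \ref{lem:inv} and Theorem \ref{th:main}.
\end{proof}

For $w_{ij}=1/N$ we have $\sigma=\{0\}$, and \eqref{eq:Y} is a standard Riccati equation, which is always solvable. This explains why no second condition appears in \cite{H21}.

\subsection{The degree threshold on regular graphs}

Let $d_NW_N$ be the adjacency matrix of an undirected $d_N$-regular graph, with $d_N\to\infty$. Assume that, for some constant $c_0$,
\begin{equation}\label{eq:gap}
|W_Nf|\le c_0d_N^{-1/2}|f|\qquad\text{for all }f\in\R^N\text{ with }\textstyle\sum_if_i=0 .
\end{equation}
Uniform random regular graphs with $d_N\le N/2$ satisfy this bound with probability tending to one \cite{CGJ18,TY19}. Since $w_{ij}\le1/d_N$, and by \eqref{eq:gap}, the network conditions in (A1)--(A2) hold with $w\equiv1$. The NCE system is therefore the same as for $w_{ij}=1/N$.

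\begin{theorem}\label{th:reg}
Consider regular graphs with $d_N\to\infty$ that satisfy \eqref{eq:gap}.

{\rm i)} If $\liminf_N\log d_N/\log N>0$, then $r=0$. For every game satisfying {\rm(A1)--(A2)}, with identical or heterogeneous minor players, asymptotic solvability is equivalent to solvability of the NCE system.

{\rm ii)} If $\liminf_N\log d_N/\log N=0$, then $r=1$ and $\sigma$ is the closed unit disc. For identical minor players, asymptotic solvability holds if and only if the NCE system is solvable and \eqref{eq:Y} has a solution on $[0,T]$ for all $|\lambda|\le1$.
\end{theorem}

\begin{proof}
Write $d=d_N$. Applying \eqref{eq:gap} repeatedly to $\mathbf 1_U-|U|/N$ gives
\begin{equation}\label{eq:mix}
W_N^m(i,U)\le|U|/N+c_0^md^{-m/2}|U|^{1/2}.
\end{equation}

i) For some $m$ we have $N/d^m\to0$. Then \eqref{eq:mix} gives $a_m=0$, and Theorem \ref{th:rate} applies.

ii) We work along a subsequence on which $\log d/\log N\to0$. Fix $m\ge1$. Let $U$ be the set of vertices at distance exactly $m$ from vertex $1$, and let $U'$ be the set of those at smaller distance. Then $|U|\le d^m=o(N)$ and $|U'|\le2d^{m-1}$. The indicators of the sets $U$ define an element $f\in\cZ$ with $\|f\|\le1$. By \eqref{eq:mix}, $\cW^{m+1}f=0$ and $W_N^m(1,U')\to0$. Thus $W_N^m(1,U)\to1$, whereas $W_N^k(1,U)=0$ for $k<m$.

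For $0<|\lambda|<1$, put $v=\sum_{k=0}^m\lambda^{-k-1}\cW^kf$. Then $(\lambda I-\cW)v=f$, and evaluation at vertex $1$ gives $\|v\|\ge|\lambda|^{-m-1}$. Since $m$ is arbitrary, $\lambda I-\cW$ has no bounded inverse. As $\sigma$ is closed, it is the whole closed disc. The remaining claims follow from Lemma \ref{lem:rad} and Theorem \ref{th:hom}.
\end{proof}

\begin{remark}
The two regimes differ already in a simple scalar game. Let $\rho=0$, $dX_i=u_i\,dt+D\,d\beta_i$, and
\[
J_i=\mathbb E\int_0^Tu_i^2\,dt+\mathbb E\big(X_i(T)+\gamma Z_i(T)\big)^2,\qquad\gamma>1,
\]
with an arbitrary major player. The solution of \eqref{eq:Y} is
\[
Y_\lambda(t)=\frac{1+\gamma\lambda}{1+(T-t)(1+\gamma\lambda)} .
\]
The NCE system is solvable for every $T$. Indeed, $\Pi_\alpha=Y_0$ and $(\Lambda\xi)_\alpha=(Y_1-Y_0)\int_0^1\xi$, after which \eqref{eq:P} is the Riccati equation of a standard control problem. In case i), the games are therefore asymptotically solvable for every $T$. In case ii), they are asymptotically solvable if and only if $T<1/(\gamma-1)$.
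\end{remark}

\section{Conclusion}\label{sec:con}

Under (A1)--(A2), asymptotic solvability of an LQ game with a major player splits into two conditions. One is solvability of the NCE system, or equivalently the existence of a quadratic solution of the master equations. The other is the absence of localized conjugate times, and it holds for all games precisely when the trapping rate of the networks is zero. Asymptotic solvability is a bound for every player and every bounded state, so its failure does not by itself exclude convergence of equilibria in an averaged sense. Neither that question nor nonquadratic solutions of the master equations are treated here.

\section*{Appendix A: Proof of Theorem \ref{th:me}}

We adapt the computation in \cite[Appendix A]{H21}. Let $V_0,V_\alpha$ have the form \eqref{eq:V} with admissible coefficients, and define $\bA$ and $\overline m$ by \eqref{eq:cons}. Put
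\[
p_0=(P\xi+s)_0,\qquad p_\alpha=\Pi_\alpha y+\Lambda_{\alpha\cdot}\xi+g_\alpha .
\]
Then $\hat u_0=-R_0^{-1}B_0^Tp_0$ and $\hat u_\alpha=-R_\alpha^{-1}B_\alpha^Tp_\alpha$. Since $b_\alpha$ is affine in $y$,
\[
b_0=(\bA\xi+\overline m)_0,\qquad\int b_\alpha(y)\,\mu_\alpha(dy)=(\bA\xi+\overline m)_\alpha .
\]
For $V=V_0$ or $V=V_\alpha$, the derivative $\partial_{y'}\partial_\mu V(\alpha',y')$ is the value at $\alpha'$ of the $L^2$-gradient of $V$ with respect to $\xi$. It does not depend on $y'$, so $\partial_{y'y'}\partial_\mu V=0$. Let $P(0,0)$ and $\Sigma_\alpha(0,0)$ be the values of the kernels at the atom. The right sides of \eqref{eq:me} are then
\[
2\langle P\xi+s,\bA\xi+\overline m\rangle+|p_0|_{M_0}^2+|(C\xi)_0-\eta_0|_{Q_0}^2+\Tr\big(D_0D_0^TP(0,0)\big)
\]
and
\begin{align*}
&2\langle\Lambda_{\alpha\cdot}^Ty+\Sigma_\alpha\xi+h_\alpha,\bA\xi+\overline m\rangle+2p_\alpha^T(A_\alpha y+H_{\alpha\cdot}\xi)-|p_\alpha|^2_{M_\alpha}\\
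&\qquad+|y-\Upsilon_{\alpha\cdot}\xi-\eta_\alpha|_{Q_\alpha}^2+\Tr\big(D_0D_0^T\Sigma_\alpha(0,0)+D_\alpha D_\alpha^T\Pi_\alpha\big).
\end{align*}
Both are polynomials of degree at most two in $(y,\xi)$. Every $\xi\in L^2(\nu;\R^n)$ arises from some $(x_0,\mu)$, and this space is separable. Hence \eqref{eq:me} holds if and only if the coefficients on its two sides agree, for a.e.\ $\alpha$ in the second equation.

In the first equation, the quadratic terms give \eqref{eq:P}. The linear terms give
\[
\rho s-\dot s=\bA^Ts+P\overline m+PI_0Ms-C^TI_0Q\eta,
\]
which is the first line of \eqref{eq:s}. In the second equation, the terms of types $yy$, $y\xi$ and $\xi\xi$ give \eqref{eq:Pi}, \eqref{eq:La} and \eqref{eq:Si}. The terms linear in $y$ and in $\xi$ give the last two lines of \eqref{eq:s}. The terminal conditions agree by definition. Thus the coefficients of a quadratic solution solve the NCE system.

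The constant terms prescribe $\rho q_0-\dot q_0$ and $\rho q_\alpha-\dot q_\alpha$ as polynomial expressions in the other coefficients. Given a solution of the NCE system, these linear equations and \eqref{eq:term} determine admissible $q_0,q_\alpha$ uniquely, and \eqref{eq:V} is then a quadratic solution. Uniqueness follows from Lemma \ref{lem:nce} i). \hfill$\Box$

\end{document}
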